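# Orthogonal poll sets on a mesh: how many there are and how finely they can be oriented

Claude

*Autonomous unpublished manuscript*

**Abstract.** OrthoMads polls along an orthogonal basis of integer vectors of length at most $N$, where $N$ is the ratio of the poll size to the mesh size. Its construction approximates any Householder reflection to order $N^{-1/2}$. We ask whether a better construction could approximate general orthonormal frames at that rate, allowing all integer orthogonal bases, with equal or unequal lengths. For fixed $n\ge6$ we obtain an asymptotic formula for the number of these bases. We then prove that the error $N^{-1/2+o(1)}$ can be attained for almost every frame if and only if $n\le6$ or $n=8$. In all other dimensions the error for almost every frame is larger by a power of $N$. The best exponent for almost every frame is determined in dimensions 2, 4, 5, and 8.

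**Key words.** mesh adaptive direct search, orthogonal directions, integer orthogonal bases, lower bounds, Diophantine approximation

**AMS subject classifications.** 90C56, 11D45, 11J83, 11E12

## 1. Introduction

Mesh adaptive direct search (Mads) [2] minimizes a function on $\mathbb R^n$ by comparing its values at points of a mesh. On the usual mesh, the poll directions are integer vectors whose length is bounded by the ratio $N$ of the poll size to the mesh size. Abramson, Audet, Dennis, and Le Digabel [1] showed that these directions can be made exactly orthogonal. Their OrthoMads instance rounds one vector and applies a scaled Householder transformation to it. In this way any reflection is approximated with an error of order $N^{-1/2}$.

Reflections form a family of dimension $n-1$, while orthonormal frames form a group of dimension $n(n-1)/2$. There are reasons to want the whole group, such as polling along the eigenvectors of an estimated Hessian [6] or along uniformly distributed frames [18]. Rounding a scaled frame to the mesh, the approach of Van Dyke and Asaki [18], gives an error of order $1/N$ but loses exact orthogonality.

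We study what is possible when exact orthogonality is kept. To cover every construction, we count all integer orthogonal bases of length at most $N$. There are $n^2$ unknowns and $n(n-1)/2$ quadratic equations, which suggests about $N^n$ solutions. This exponent is correct only for $n\le5$. For fixed $n\ge6$ the number is asymptotic to a positive multiple of

$$N^{(n^2-2n+5)/4}\quad(n\text{ odd}),\qquad N^{(n^2-2n+8)/4}\quad(n\text{ even}),$$

with an extra factor $\log N$ when $4$ divides $n$. A positive proportion of these bases have columns of equal length.

The count shows that the OrthoMads rate is out of reach for almost every frame when $n=7$ or $n\ge9$. In each remaining dimension we prove that the rate is attained for almost every frame, up to a factor $N^{o(1)}$. The constructions for $n=5,6,8$ use the exceptional isomorphisms of spin groups and triality.

Earlier work concerns bases of equal length. Rational approximations of orthogonal matrices are constructed in [14, 16]. The closest approximation results are those of Ghosh, Gorodnik, and Nevo [7, section 2.2]. For denominators that are powers of a fixed prime, they attain an exponent of order $1/n$ and bound the best exponent by comparing volumes. Bases of equal length are counted in dimensions three and four in [9, 11]. In higher dimensions, when the ratios of the lengths are fixed, an asymptotic count follows from Manin's conjecture for adjoint groups, proved in [8, 17]. None of this limits what can be gained by letting the $n$ lengths vary independently. The main new estimate, Proposition 3.3, is uniform in those lengths.

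Section 2 defines the approximation problem. Section 3 counts the bases. Section 4 contains the lower bound and the constructions, and section 5 lists what remains open.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. "Almost every" refers to Haar measure. We write $A\ll B$ if $A\le CB$, where $C$ depends only on $n$ and on $\delta$ when a parameter $\delta>0$ is present. We write $A\asymp B$ if $A\ll B\ll A$. The dimension $n\ge2$ is fixed in all limits, and $p$ is always a prime.

## 2. Orthogonal poll sets and their resolution

At mesh index $\ell\ge0$, OrthoMads uses the poll size $\Delta^p=2^{-\ell}$ and the mesh size $\Delta^m=4^{-\ell}$. The poll points around $x$ are $x\pm\Delta^mh_i$, where $h_1,\dots,h_n$ are orthogonal integer vectors of length at most $N=\Delta^p/\Delta^m$. Bounding the directions in the $\ell_\infty$ norm instead would change $N$ by at most a factor $\sqrt n$.

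Let $\mathcal B_n(N)$ be the set of integer matrices $H=[h_1\ \cdots\ h_n]$ whose columns are nonzero, pairwise orthogonal, and of length at most $N$. Let $\overline H\in\mathrm O(n)$ be obtained by normalizing the columns. The error with which a frame $Q\in \mathrm O(n)$ can be polled is

$$\varepsilon_N(Q)=\min_{H\in\mathcal B_n(N)}\|\overline H-Q\|.$$

The *resolution exponent* $\theta_n$ is the supremum of the numbers $\theta$ such that, for almost every $Q$, the inequality $\varepsilon_N(Q)\le N^{-\theta}$ holds for all sufficiently large $N$.

If $v$ is a unit vector and $z$ is an integer vector nearest to $(\sqrt N-\sqrt n/2)v$, then for large $N$ the OrthoMads matrix $\|z\|^2I-2zz^T$ shows that $\varepsilon_N(I-2vv^T)\ll N^{-1/2}$. Our question is therefore whether $\theta_n\ge1/2$.

The answer is expressed through the integers

$$d_n=\frac{n(n-1)}2,\qquad \beta_k=\left\lfloor\frac{(k-1)^2}4\right\rfloor,\qquad \kappa_k=\begin{cases}\beta_k+2,&k\text{ even},\\ \beta_k+1,&k\text{ odd}.\end{cases}$$

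We also put $\lambda_n(N)=1+\log N$ if $4\mid n$, and $\lambda_n(N)=1$ otherwise. Table 1 shows the results in small dimensions.

**Table 1.** *Growth exponent of $|\mathcal B_n(N)|$ and the bounds on $\theta_n$ proved below.*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| growth exponent | 2 | 3 | 4 | 5 | 8 | 10 | 14 | 17 | 22 |
| $\theta_n\le$ | 2 | 1 | 2/3 | 1/2 | 8/15 | 10/21 | 1/2 | 17/36 | 22/45 |
| $\theta_n\ge$ | 2 | 2/3 | 2/3 | 1/2 | 1/2 | | 1/2 | | |

## 3. The number of integer orthogonal bases

We first replace bases of given lengths by lattices (section 3.1), and bound the number of lattices at each prime (section 3.2). One type of prime needs a more precise count (section 3.3). The estimates are then summed over all lengths (section 3.4). Standard facts on quadratic lattices can be found in [12].

### 3.1. Self-dual lattices

Let $M=(M_1,\dots,M_n)$ be a vector of positive integers. Let $V_M$ be the rational inner product space with an orthogonal basis $f_1,\dots,f_n$ such that $\langle f_i,f_i\rangle=M_i$. The dual $L^*$ of a lattice $L$ consists of the vectors in its span that have integral inner product with all of $L$. The lattice is *self-dual* if $L=L^*$.

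Let $U(M)$ be the number of self-dual lattices in $V_M$ that contain all the $f_i$. Let $U_p(M)$ be the corresponding number of $\mathbb Z_p$-lattices in $V_M\otimes\mathbb Q_p$. The *pattern* of $M$ at $p$ is the vector $a$ of $p$-adic valuations of the $M_i$. We write

$$|a|=\sum_i a_i,\qquad k_j(a)=\#\{i:a_i\ge j\}\quad(1\le j\le\max_i a_i).$$

Thus $|a|=\sum_jk_j(a)$.

**Lemma 3.1.** *At most $2^nn!\,U(M)$ integer matrices satisfy $H^TH=\operatorname{diag}(M)$, and $U(M)=\prod_pU_p(M)$. Moreover, $U_p(M)=1$ if $a=0$, and $U_p(M)=0$ if $|a|$ is odd.*

*Proof.* Such a matrix defines an isometry $V_M\to\mathbb Q^n$ by $f_i\mapsto h_i$. The preimage of $\mathbb Z^n$ is counted by $U(M)$. Two matrices with the same preimage differ by an isometry of $\mathbb Z^n$, and there are $2^nn!$ of these.

Lattices are specified by their localizations, and self-duality is a local condition. This gives the product formula. Finally, the index of $\sum\mathbb Z_pf_i$ in a self-dual lattice has square $p^{|a|}$. ∎

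In particular, $U(M)\ne0$ implies that $M_1\cdots M_n$ is a square.

### 3.2. A bound at each prime

The next lemma shows that one quadratic condition saves one coordinate.

**Lemma 3.2.** *Let $D$ be a direct sum of $w+1$ nontrivial finite cyclic $p$-groups, with a perfect symmetric pairing into $\mathbb Q_p/\mathbb Z_p$. For any integer $c\ge0$, at most $6(w+1)p^{cw}$ elements $x\in D\setminus pD$ satisfy $p^cx=0$ and have a prescribed value of $\langle x,x\rangle$.*

*Proof.* Let $g_0,\dots,g_w$ generate the summands. The annihilator of $\{y:py=0\}$ is $pD$. Hence, for each $x\notin pD$, some $g_i$, of order $p^s$ say, satisfies $\langle x,g_i\rangle=u/p^s$ with $u$ a unit.

Fix $i$ and the other $w$ coordinates of $x$. There are at most $(w+1)p^{cw}$ ways to do this. Write $\langle g_i,g_i\rangle=u'/p^s$. If $x$ is one solution with these data, any other solution $x+rg_i$ satisfies

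$$r(2u+ru')\equiv0\pmod{p^s}.$$

For odd $p$, the two factors are not both divisible by $p$, and there are at most two values of $r$ modulo $p^s$.

Let $p=2$. If $4\nmid 2u+ru'$, then $2^{s-1}\mid r$, which allows two values. Otherwise $ru'\equiv2\pmod4$, so neither $r$ nor $u'$ is divisible by $4$. Then $ru'\equiv-2u\pmod{2^{s-1}}$, which allows at most four values. ∎

Define $u_p(0)=1$, and $u_p(a)=0$ when $|a|$ is odd. For all other patterns, define

$$u_p(a)=(6n)^n\prod_{i=1}^n(a_i+1)\;p^{\frac12\sum_j\beta_{k_j(a)}}.\tag{1}$$

**Proposition 3.3.** *If $M$ has pattern $a$ at $p$, then $U_p(M)\le u_p(a)$.*

*Proof.* We build the lattice one coordinate at a time, once in each direction, and take the geometric mean of the two bounds.

Let $L$ be counted by $U_p(M)$. Put

$$V_k=\operatorname{span}_{\mathbb Q_p}(f_1,\dots,f_k),\qquad L_k=L\cap V_k,\qquad D_k=L_k^*/L_k.$$

Since $L_k$ is a direct summand of the self-dual lattice $L$, the orthogonal projection of $L$ onto $V_k$ is $L_k^*$. Thus $D_k$ is a quotient both of $L_k^*$ and of $L/L_k$. Its minimal number of generators $\rho_k$ therefore satisfies

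$$\rho_k\le\min(k,n-k).\tag{2}$$

By the Smith normal form of a Gram matrix, $\rho_k$ is also the dimension of the radical of $L_k/pL_k$.

The $f_k$-coordinates of the vectors of $L_k$ form a module $p^{-c_k}\mathbb Z_p$. We have $0\le c_k\le a_k$, because $f_k\in L$ and $\langle L,f_k\rangle\subset\mathbb Z_p$. Hence

$$L_k=L_{k-1}\oplus\mathbb Z_pv,\qquad v=x+p^{-c_k}f_k,\qquad x\in L_{k-1}^*.$$

Given $L_{k-1}$ and $c_k$, the class of $x$ in $D_{k-1}$ determines $L_k$. This class satisfies

$$p^{c_k}x=0,\qquad \langle x,x\rangle\equiv-p^{-2c_k}M_k\pmod{\mathbb Z_p}.$$

Put $w_k=\min(k-1,n-k)$. We claim that at most $6n\,p^{c_kw_k}$ classes can occur. If $\rho_{k-1}\le w_k$, this follows from $p^{c_k}x=0$. Otherwise (2) gives

$$\rho_{k-1}=w_k+1=n-k+1>\rho_k.$$

Suppose that $x\in pD_{k-1}$. After changing $v$ by a vector of $L_{k-1}$, it would be orthogonal to $L_{k-1}$ modulo $p$. The radical of $L_{k-1}/pL_{k-1}$ would then embed in that of $L_k/pL_k$, contrary to $\rho_{k-1}>\rho_k$. Thus $x\notin pD_{k-1}$, and Lemma 3.2 proves the claim.

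It follows that the number of lattices $L$ with a given vector $c$ is at most

$$(6n)^np^{\sum_kc_kw_k}.\tag{3}$$

Now reverse the order of the $f_i$. The vectors $y\in L\cap V_{k-1}^\perp$ represent all linear maps $L\to\mathbb Z_p$ that vanish on $L_{k-1}$. Since $L_k$ is a direct summand of $L$, the products $\langle y,v\rangle$ fill $\mathbb Z_p$. If $y_k$ is the $f_k$-coordinate of $y$, then $\langle y,v\rangle=y_kp^{-c_k}M_k$. So these coordinates form the module $p^{-(a_k-c_k)}\mathbb Z_p$.

Reversal therefore replaces the integer $c_k$ attached to $f_k$ by $a_k-c_k$. As $w_{n+1-k}=w_k$, the same set of lattices also has at most

$$(6n)^np^{\sum_k(a_k-c_k)w_k}\tag{4}$$

elements. Taking the geometric mean of (3) and (4) and summing over $c$ gives

$$U_p(M)\le(6n)^n\prod_i(a_i+1)\,p^{\frac12\sum_ka_kw_k}.$$

We may number the $f_i$ so that larger valuations receive smaller weights. In increasing order the weights are $0,0,1,1,2,2,\dots$, and the first $k$ of them sum to $\beta_k$. With this numbering, $\sum_ka_kw_k=\sum_j\beta_{k_j(a)}$. The cases $a=0$ and $|a|$ odd are covered by Lemma 3.1. ∎

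### 3.3. The dominant primes

In this subsection $n\ge6$. Put $\tau=1$ for even $n$ and $\tau=2$ for odd $n$, so that $\kappa_n=\beta_n+2/\tau$. An odd prime is *dominant* for $M$ if its pattern is $(\tau,\dots,\tau)$. At such a prime the count is classical.

**Lemma 3.4.** *There is a nonnegative multiplicative function $\phi$, supported on the odd squarefree integers, such that $U_p(M)=p^{\tau\beta_n/2}\phi(p)$ whenever $p$ is dominant for $M$ and $\prod M_i$ is a square. For $Y\ge1$,*

$$\sum_{q^\tau\le Y}q^{\tau\beta_n/2}\phi(q)\asymp Y^{\kappa_n/2}\lambda_n(Y).\tag{5}$$

*Proof.* Suppose first that $n=2m$. The lattices correspond to the totally isotropic subspaces of dimension $m$ for the form $\sum(M_i/p)x_i^2$ over $\mathbb F_p$. Its determinant is a square. Their number is

$$(1+\chi(p))\prod_{j=1}^{m-1}(p^j+1),$$

where $\chi(p)$ is the Legendre symbol of $(-1)^m$. Since $\beta_n=m(m-1)$, we get $\phi(p)=(1+\chi(p))(1+O(1/p))$.

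Suppose next that $n=2m+1$. The lattice $\Lambda=\sum p^{-1}\mathbb Z_pf_i$ is self-dual, and we count the self-dual lattices $L\supset p\Lambda$. These are its neighbors in the sense of Kneser. The image $W$ of $pL$ in $\Lambda/p\Lambda$ is totally isotropic, of some dimension $j\le m$.

Given $W$, choose hyperbolic pairs $x_i,y_i\in\Lambda$, $1\le i\le j$, such that the $x_i$ lift a basis of $W$. Let $\Lambda'$ be their orthogonal complement in $\Lambda$. Then $L\cap\Lambda=(L+\Lambda)^*$ is generated by $\Lambda'$ and the vectors $x_i,py_i$. The lattice $L$ is obtained by adjoining vectors $x_i/p+\sum_l t_{il}y_l$, with $(t_{il})$ uniquely determined modulo $p$. A lattice of this form is self-dual exactly when $(t_{il})$ is skew-symmetric modulo $p$. Multiplying by the number of subspaces $W$ gives

$$U_p(M)=\sum_{j=0}^m p^{j(j-1)/2}\prod_{i=0}^{j-1}\frac{p^{2(m-i)}-1}{p^{i+1}-1}.$$

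The $j$th term is $p^{j(2m-j)}(1+O(1/p))$. Since $\beta_n=m^2$, we get $\phi(p)=1+O(1/p)$.

Consequently $\sum\phi(q)q^{-s}$ is $\zeta(s)L(s,\chi)$ for even $n$, or $\zeta(s)$ for odd $n$, multiplied by an Euler product that converges absolutely for $\operatorname{Re}s>1/2$ and is positive at $1$. Here $L(s,\chi)=\zeta(s)$ when $4\mid n$, and $\chi$ is the nontrivial character modulo $4$ for other even $n$. Convolution with the classical mean values gives $\sum_{q\le X}\phi(q)\sim cX\lambda_n(X)$ with $c>0$. Partial summation yields (5). ∎

**Proposition 3.5.** *For $n\ge6$, the number of bases in $\mathcal B_n(N)$ with columns of equal length is $\gg N^{\kappa_n}\lambda_n(N)$.*

*Proof.* There are finitely many isometry classes of positive definite self-dual lattices of rank $n$. By the Hasse–Minkowski theorem, each has a representative in the standard space $\mathbb Q^n$. Fix these representatives and an integer $C$ such that all of them lie in $C^{-1}\mathbb Z^n$.

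Let $M=(q^\tau,\dots,q^\tau)$ with $q$ odd and squarefree. For each of the $q^{\tau\beta_n/2}\phi(q)$ lattices $L$ counted by $U(M)$, choose an isometry $\psi$ onto its representative. The vectors $C\psi(f_i)$ form an integer orthogonal basis with common squared length $C^2q^\tau$. This basis and the representative determine $L$, so each basis arises a bounded number of times. For $N\ge C$, apply (5) with $Y=N^2/C^2$. For smaller $N\ge1$, the identity matrix suffices. ∎

### 3.4. Summation over the lengths

The *shape* of a basis is the ratio $(\|h_1\|^2:\dots:\|h_n\|^2)$. From dimension six on, finitely many shapes account for nearly all bases.

**Proposition 3.6.** *If $n\le5$, then $|\mathcal B_n(N)|\ll N^{n+\delta}$ for every $\delta>0$. If $n\ge6$, then $|\mathcal B_n(N)|\ll N^{\kappa_n}\lambda_n(N)$. In the latter case, for every $\eta>0$ there is a finite set of shapes, independent of $N$, that includes all but at most $\eta N^{\kappa_n}\lambda_n(N)$ of these bases.*

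*Proof.* Put $\sigma=\max(n,\kappa_n)/(2n)$. The ratio $\kappa_k/k$ equals $(k-2)/4+2/k$ for even $k$, and $(k-2)/4+5/(4k)$ for odd $k$. It is at most $1$ for $k\le5$, equals $1$ at $k=5$, and increases strictly from there. Hence, for $1\le k\le n$,

$$\sigma k-\frac{\beta_k}2\ \ge\ \frac{\kappa_k-\beta_k}2=\begin{cases}1,&k\text{ even},\\ 1/2,&k\text{ odd}.\end{cases}\tag{6}$$

If $n\ge6$, equality holds only for $k=n$.

For $a\ne0$ with $|a|$ even, (1) becomes

$$u_p(a)p^{-\sigma|a|}=(6n)^n\prod_i(a_i+1)\,p^{-E(a)},\qquad E(a)=\sum_j\Big(\sigma k_j(a)-\frac{\beta_{k_j(a)}}2\Big).$$

Either some $k_j(a)$ is even or at least two are odd. Therefore (6) gives

$$E(a)\ge1,\qquad E(a)\ge\tfrac12\max_ia_i.\tag{7}$$

For $n\ge6$, the only pattern with $E(a)=1$ is $(\tau,\dots,\tau)$. The second inequality in (7) shows that the patterns with $\max a_i\ge4$ contribute $O(p^{-2})$ to $\sum_au_p(a)p^{-\sigma|a|}$. Only finitely many other patterns exist.

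Write $u(M)=\prod_pu_p(a)$, where $a$ is the pattern of $M$ at $p$. By (7), the Euler product for $\sum_Mu(M)\prod_iM_i^{-\sigma-\delta}$ converges for each $\delta>0$. Lemma 3.1 and Proposition 3.3 then give

$$|\mathcal B_n(N)|\ll\sum_{M_1,\dots,M_n\le N^2}u(M)\ll N^{2n(\sigma+\delta)}.$$

Since $\delta$ is arbitrary, this proves the assertion for $n\le5$.

Let $n\ge6$. Write $M=q^\tau M^0$, where $q$ is the product of the dominant primes of $M$. We call $M^0$ the *core* of $M$. A core has no dominant prime. At every odd prime, all nonzero patterns that contribute to

$$\sum_{\text{cores }M^0}u(M^0)\prod_i(M_i^0)^{-\sigma}\tag{8}$$

thus have $E(a)>1$. The Euler factors are $1+O(p^{-1-c})$ for some $c>0$, and the factor at $2$ is finite. So (8) converges.

If $U(M)\ne0$, then $U(M)\le u(M^0)q^{\tau\beta_n/2}\phi(q)$. Apply (5) with $Y=N^2/\max_iM_i^0$. The number of bases in $\mathcal B_n(N)$ with core $M^0$ is

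$$\ll u(M^0)\Big(\frac{N^2}{\max_iM_i^0}\Big)^{\kappa_n/2}\lambda_n(N)\le u(M^0)\prod_i(M_i^0)^{-\sigma}\;N^{\kappa_n}\lambda_n(N),$$

because $n\sigma=\kappa_n/2$. The core determines the shape, so both remaining assertions follow from the convergence of (8). ∎

The order of magnitude is now known, and section 4 needs nothing more. To obtain an asymptotic formula we use the following theorem of Gorodnik, Maucourant, and Oh [8]; see also [17].

> Let $\mathbf G$ be a connected adjoint semisimple group over $\mathbb Q$, and let $\iota:\mathbf G\to\mathrm{GL}_r$ be a faithful representation over $\mathbb Q$ with a unique maximal weight. At each place $v$ choose a norm $\|\cdot\|_v$ on $r\times r$ matrices, equal to the maximum norm for almost all $v$. Then the number of $g\in\mathbf G(\mathbb Q)$ with $\prod_v\|\iota(g)\|_v\le T$ is asymptotic to $cT^a(\log T)^{b-1}$ for some $c,a>0$ and some integer $b\ge1$.

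**Theorem 3.7.** *If $2\le n\le5$, then $|\mathcal B_n(N)|=N^{n+o(1)}$. If $n\ge6$, there is a constant $C_n>0$ such that*

$$|\mathcal B_n(N)|\sim C_nN^{\kappa_n}\lambda_n(N),$$

*and the proportion of bases with columns of equal length tends to a positive limit.*

*Proof.* For $n\le5$, diagonal matrices supply the lower bound that matches Proposition 3.6.

Let $n\ge6$, and fix an integer orthogonal basis $H_0$. The bases of the same shape are the integer matrices $gH_0$, where $g$ is rational and $g^Tg=\mu(g)I$ for a scalar $\mu(g)\ne0$. Call a matrix primitive if its entries have no common factor. Up to sign, the primitive bases of this shape correspond to the elements of $\mathrm{PGO}_n(\mathbb Q)$, the group of such $g$ modulo scalars.

The identity component $\mathbf G$ of $\mathrm{PGO}_n$ is adjoint and semisimple. For even $n$ there is a second component, and changing the sign of a row exchanges the two. The representation $\iota(g)=\mu(g)^{-1}g\otimes g$ of $\mathbf G$ is faithful. Its unique maximal weight is twice the highest weight of the standard representation.

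Define $\|X\|_v$ by applying to $X(H_0\otimes H_0)$ the maximum norm at finite places, and the largest Euclidean column norm at the real place. By the product formula, $\prod_v\|\iota(g)\|_v$ is the largest squared column length of the primitive integer multiple of $gH_0$.

Let $P(N)$ count the primitive bases of this shape in $\mathcal B_n(N)$. The quoted theorem and Proposition 3.6 show that $P(N)/(N^{\kappa_n}\lambda_n(N))$ has a finite limit, possibly zero. By dominated convergence, the same is true of the full count $\sum_{j\ge1}P(N/j)$. The last assertion of Proposition 3.6 allows these limits to be summed over all shapes. By Proposition 3.5, the limit for the shape $(1:\dots:1)$ is positive. ∎

## 4. The resolution of orthogonal polling

### 4.1. The lower bound

A count limits approximation through the usual comparison of volumes, as in [7].

**Theorem 4.1.** *For every $n\ge2$, almost every $Q\in\mathrm O(n)$, and every $\delta>0$,*

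$$\varepsilon_N(Q)\ge N^{-\max(n,\kappa_n)/d_n-\delta}\quad\text{for all sufficiently large }N.$$

*If $n\ge6$, then for every $N\ge1$ the inequality $\varepsilon_N(Q)\gg(N^{\kappa_n}\lambda_n(N))^{-1/d_n}$ holds on a set of Haar probability at least $1/2$.*

*Proof.* A ball of radius $r$ in $\mathrm O(n)$ has measure $\ll r^{d_n}$. So $\{Q:\varepsilon_N(Q)\le r\}$ has measure $\ll r^{d_n}|\mathcal B_n(N)|$. Proposition 3.6 gives the second assertion.

For the first, take $N=2^\ell$ and $r=N^{-\max(n,\kappa_n)/d_n-\delta/2}$. The resulting measures are summable in $\ell$, and the Borel–Cantelli lemma applies. Monotonicity of $\varepsilon_N(Q)$ handles the other values of $N$. Finally, let $\delta$ run through a sequence tending to zero. ∎

For $n\ge4$ the exponent in this theorem is

$$\frac{\kappa_n}{d_n}=\begin{cases}\dfrac12-\dfrac{n-5}{2n(n-1)},&n\text{ odd},\\[2mm] \dfrac12-\dfrac{n-8}{2n(n-1)},&n\text{ even}.\end{cases}\tag{9}$$

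The bound applies to every rule that selects orthogonal poll directions on this mesh, even a rule that knows $Q$ and has unlimited computing time.

### 4.2. Dimensions two, three, and four

These cases follow from classical parametrizations. Quaternions are used for the same purpose in [14].

**Proposition 4.2.** *We have $\theta_2\ge2$, $\theta_3\ge2/3$, and $\theta_4\ge2/3$, using only bases of equal length.*

*Proof.* Let $k\ge2$. By the Borel–Cantelli lemma, for almost every unit vector $v\in\mathbb R^k$ and every $\delta>0$,

$$\operatorname{dist}(z,\mathbb Rv)\ge c(v,\delta)\|z\|^{-1/(k-1)-\delta}\qquad(0\ne z\in\mathbb Z^k),$$

with $c(v,\delta)>0$. For large $B$, Minkowski's theorem gives a nonzero $z$ with $\|z\|\le B$ and $\operatorname{dist}(z,\mathbb Rv)\ll B^{-1/(k-1)}$. Together these inequalities force $\|z\|\ge B^{1-o(1)}$. After a change of sign if necessary,

$$\big\|z/\|z\|-v\big\|\le B^{-k/(k-1)+o(1)}.\tag{10}$$

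It suffices to treat $\mathrm{SO}(n)$, since the sign of a column may be changed. For $n=2$, take $k=2$ and $B=N$, and complete $z$ by a quarter turn.

For $n=3$ and $n=4$, rotations are the maps $x\mapsto vx\bar v$ on pure quaternions and $x\mapsto vxv'$ on all quaternions. Independent uniform unit quaternions $v,v'$ give Haar measure. Replace them by the integer quaternions of (10), with $k=4$ and $B=\sqrt N$. The resulting matrices lie in $\mathcal B_n(N)$ and have error at most $N^{-2/3+o(1)}$. ∎

### 4.3. Rational points in three compact groups

Identify $\mathbb R^8$ with $\mathbb C^4$, and $\mathbb Z^8$ with $\mathbb Z[i]^4$. The map

$$(z_1,z_2,z_3,z_4)\mapsto(-\bar z_2,\bar z_1,-\bar z_4,\bar z_3)$$

defines a quaternionic structure. For $\mathbb D=\mathbb R,\mathbb C,\mathbb H$, let $K$ be the group of $\mathbb D$-linear isometries of $\mathbb R^8$. Thus $K$ is $\mathrm O(8)$, $\mathrm U(4)$, or $\mathrm{Sp}(2)$. For a rational matrix $S\in K$, define

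$$\nu(S)=[\mathbb Z^8:\mathbb Z^8\cap S^{-1}\mathbb Z^8].$$

The next lemma is an instance of Diophantine approximation on flag varieties [15]. We include a proof, which follows the correspondence with flows introduced by Dani [5] and used for spheres in [13].

**Lemma 4.3.** *For almost every $S\in K$ there are rational matrices $S_t\in K$, $t=1,2,\dots$, with*

$$\|S_t-S\|\le2^{-2t+o(t)},\qquad \nu(S_t)\le2^{8t+o(t)}.$$

*Proof.* Let $G$ be the group of $\mathbb D$-linear maps of $\mathbb R^8\oplus\mathbb R^8$ preserving $\|x\|^2-\|y\|^2$. It is $\mathrm O(8,8)$, $\mathrm U(4,4)$, or $\mathrm{Sp}(2,2)$, and $\|g^{-1}\|=\|g\|$ for $g\in G$. The identity component of the underlying algebraic group has no nontrivial character over $\mathbb Q$. By [3], the quotient of $G$ by $\Gamma=G\cap\mathrm{GL}_{16}(\mathbb Z)$ therefore has a finite invariant measure.

The totally isotropic $\mathbb D$-subspaces of real dimension eight are exactly the graphs $W(S)=\{(x,Sx)\}$ with $S\in K$. The element $\omega_S=\operatorname{diag}(I,S)$ of $G$ carries $W(I)$ to $W(S)$. Let $A\in G$ act as $1/2$ on $W(I)$ and as $2$ on $W(-I)$.

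On $G/\Gamma$ define $F(g)=\log\min_{\gamma\in\Gamma}\|g\gamma\|$. Since $|F(Ag)-F(g)|\le\log2$, Birkhoff's theorem applied to this difference shows that $F(A^tg)/t$ converges almost everywhere. By invariance of the measure, it converges to zero in measure. Thus

$$F(A^tg)=o(t)\quad\text{for almost every }g\in G.\tag{11}$$

If $b\in G$ stabilizes $W(I)$, then $A^tbA^{-t}$ is bounded for $t\ge0$. So the validity of (11) depends only on $g^{-1}W(I)$. The map from $G$ to $K$ that this subspace defines is a surjective submersion. Consequently (11) holds at $g=\omega_S^{-1}$ for almost every $S$. For such an $S$, choose $\gamma_t\in\Gamma$ with

$$g_t=A^t\omega_S^{-1}\gamma_t,\qquad \|g_t\|=2^{o(t)}.$$

Write $g_t^{-1}W(-I)=W(R_t)$. Rational points are dense in $K$, by the Cayley transform and a change of sign for the second component of $\mathrm O(8)$. We can therefore choose $T_t$ from a fixed finite set of rational points of $K$ so that $\|T_t+R_t\|\le1$. Then $\|(T_t-R_t)x\|\ge\|x\|$ for all $x$. Hence each $v\in W(T_t)$ is at distance at least $\|v\|/2$ from $W(R_t)$.

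For such a $v$, decompose $g_tv=v_++v_-$ orthogonally, with $v_\pm\in W(\pm I)$. We obtain

$$\|v_+\|\ge\frac{\|v\|}{2\|g_t\|},\qquad \|v_\pm\|\le\|g_t\|\|v\|,\qquad \gamma_tv=\omega_S(2^tv_++2^{-t}v_-).\tag{12}$$

Define the rational matrix $S_t\in K$ by $W(S_t)=\gamma_tW(T_t)$. By (12), every unit vector of $W(S_t)$ is within $2^{1-2t}\|g_t\|^2$ of $W(S)$. Therefore $\|S_t-S\|\le2^{2-2t}\|g_t\|^2$.

Finally, $W(T_t)$ contains eight independent integer vectors of bounded length. By (12), their images under $\gamma_t$ have length $\ll2^t\|g_t\|$. The first components of these images span a sublattice of $\mathbb Z^8\cap S_t^{-1}\mathbb Z^8$ of rank eight. Hadamard's inequality gives $\nu(S_t)\ll2^{8t}\|g_t\|^8$. ∎

### 4.4. Dimensions five, six, and eight

Clearing the denominators of $S_t$ directly may give columns as long as $\nu(S_t)$. Passing to another representation reduces the length to the order of $\sqrt{\nu(S_t)}$.

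We use two elementary observations.

**(a)** If $X$ and $SX$ are square matrices over $\mathbb Z$ or $\mathbb Z[i]$, then $\det X$ times any minor of $S$ lies in the same ring. Indeed, up to sign this product is a maximal minor of $X$ stacked above $SX$.

**(b)** Suppose that $R\in\mathrm O(n)$, that $m$ is a positive integer, and that $mR_{ab}R_{cd}\in\mathbb Z$ for all indices. Then $R=\overline H$ for an integer orthogonal basis $H$ with common length at most $\sqrt m$. Indeed, the nonzero entries of $R$ have rational ratios, so $R=H/\sqrt{m'}$ with $H$ primitive and $m'=\|h_1\|^2$. The products $H_{ab}H_{cd}$ have no common factor, and hence $m'$ divides $m$.

The facts about spin groups used below are standard [10].

**Proposition 4.4.** *For $n\in\{5,6,8\}$ we have $\theta_n\ge1/2$, using only bases of equal length.*

*Proof.* In each case we give a smooth surjective homomorphism $S\mapsto R(S)$ from the identity component of $K$ to $\mathrm{SO}(n)$, taken modulo sign for even $n$, such that

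$$16\,\nu(S)R(S)_{ab}R(S)_{cd}\in\mathbb Z\quad\text{for rational }S.\tag{13}$$

*Dimension six.* Take $K=\mathrm U(4)$. Write $e_{jk}$ for the exterior product of the $j$th and $k$th coordinate vectors. Give $\bigwedge^2\mathbb C^4$ the orthonormal basis obtained by dividing

$$e_{12}+e_{34},\quad i(e_{12}-e_{34}),\quad e_{13}+e_{42},\quad i(e_{13}-e_{42}),\quad e_{14}+e_{23},\quad i(e_{14}-e_{23})$$

by $\sqrt2$. In this basis, $\bigwedge^2$ is the double cover $\mathrm{SU}(4)\to\mathrm{SO}(6)$. Thus $R(S)=\pm(\det S)^{-1/2}\bigwedge^2S$ is real for every $S\in\mathrm U(4)$.

For rational $S$, let the columns of $X$ be a $\mathbb Z[i]$-basis of $\mathbb Z[i]^4\cap S^{-1}\mathbb Z[i]^4$. Then $|\det X|^2=\nu(S)$. By (a), the entries of $\bigwedge^2S$ in our basis lie in $(2\det X)^{-1}\mathbb Z[i]$. Since $|\det S|=1$, the real number $R_{ab}R_{cd}=R_{ab}\overline{R_{cd}}$ lies in $(4\nu(S))^{-1}\mathbb Z[i]$. This proves (13).

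*Dimension five.* Take $K=\mathrm{Sp}(2)$. This is the stabilizer of $e_{12}+e_{34}$ in $\mathrm{SU}(4)$. Its action on the other five basis vectors is the double cover of $\mathrm{SO}(5)$. The preceding calculation proves (13) for this block.

*Dimension eight.* Take $K=\mathrm O(8)$. Let $J_1,\dots,J_8$ be the signed permutation matrices of left multiplication by the standard basis of the octonions, and put

$$E_j=\begin{bmatrix}0&J_j\\J_j^T&0\end{bmatrix},\qquad E(v)=\sum_jv_jE_j.$$

The $E_j$ are symmetric, anticommute, and have square $I$. Their 256 ordered products $E_\alpha$, indexed by the subsets $\alpha$ of $\{1,\dots,8\}$, satisfy $\operatorname{tr}(E_\alpha^TE_{\alpha'})=16\delta_{\alpha\alpha'}$. Consequently $16X$ is an integer combination of the $E_\alpha$ for every integer $16\times16$ matrix $X$.

The group $\mathrm{Spin}(8)$ consists of the products of an even number of matrices $E(v)$ with $\|v\|=1$. Each $S\in\mathrm{SO}(8)$ has two lifts $\pm s$ in this group, characterized by $sE(v)s^T=E(Sv)$. They are block diagonal. Let $R(S)$ be the first $8\times8$ block, up to sign. This half-spin representation maps $\mathrm{Spin}(8)$ onto $\mathrm{SO}(8)$.

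Because the columns of $S$ are orthogonal,

$$sE_\alpha s^T=\sum_{|\alpha'|=|\alpha|}\det(S_{\alpha',\alpha})E_{\alpha'}.$$

For rational $S$, observation (a) shows that $\nu(S)$ clears the denominators of all these minors. Hence $16\nu(S)\,sXs^T$ is integral for every integer $X$. Taking for $X$ the matrices with a single entry equal to $1$ proves (13).

*Conclusion.* Apply these maps to the sequence in Lemma 4.3. By (13) and (b), $R(S_t)$ is the normalization of an integer orthogonal basis with common length at most

$$4\sqrt{\nu(S_t)}\le2^{4t+o(t)}.$$

The maps are Lipschitz. So, with a suitable sign, $R(S_t)$ is within $2^{-2t+o(t)}$ of $R(S)$. Given $\delta>0$, choose $t=\lfloor(\log_2N)/(4+\delta)\rfloor$. Since $\delta$ is arbitrary, this gives $\varepsilon_N(R(S))\le N^{-1/2+o(1)}$ for almost every $S$.

A continuous surjective homomorphism of compact groups preserves Haar probability. The estimate therefore holds for almost every rotation. Changing the sign of a column extends it to $\mathrm O(n)$. ∎

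The lower bound and the constructions together answer the question of section 2 in every dimension.

**Theorem 4.5.** *Let $n\ge2$.*

1. *If $n\le6$ or $n=8$, then $\varepsilon_N(Q)\le N^{-1/2+o(1)}$ for almost every $Q\in\mathrm O(n)$, and bases of equal length suffice.*
2. *If $n=7$ or $n\ge9$, then $\varepsilon_N(Q)\ge N^{-\kappa_n/d_n-o(1)}$ for almost every $Q\in\mathrm O(n)$, where $\kappa_n/d_n<1/2$.*
3. *The resolution exponents satisfy $\theta_2=2$, $\theta_4=2/3$, and $\theta_5=\theta_8=1/2$.*

*Proof.* The first assertion follows from Propositions 4.2 and 4.4. The second follows from Theorem 4.1 and (9). For $n=2,4,5,8$, the exponent in Theorem 4.1 equals the one attained in those propositions. ∎

## 5. Discussion

OrthoMads approximates reflections to order $N^{-1/2}$. Up to a factor $N^{o(1)}$, this rate extends to almost every frame exactly when $n\le6$ or $n=8$. The obstruction in the other dimensions is a shortage of integer orthogonal bases. Unequal lengths do not remove it, since for $n\ge6$ they increase the number of bases by only a constant factor.

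The lower bound also constrains the mesh update. With $\Delta^m=(\Delta^p)^2$, rounding approximates every frame to order $\Delta^p$. By Theorem 4.1, for $n\ge4$ and almost every frame, the same accuracy with exactly orthogonal directions requires

$$\Delta^m\le(\Delta^p)^{1+d_n/\kappa_n-o(1)}.$$

For $n=7$ and $n\ge9$, the mesh size must therefore decrease faster than the cube of the poll size.

These results are asymptotic in $N$ for fixed $n$. They concern the available poll sets and do not bound the number of function evaluations. Proposition 4.4 is an existence result for almost every frame, and we give no efficient procedure for finding its bases. We have not determined whether it extends to every frame. We have also not determined $\theta_n$ for $n=3,6,7$ or $n\ge9$, and it is natural to ask whether the bound of Theorem 4.1 is attained there too. The geometry of the variety of orthogonal frames, studied in [4], may be relevant to this question.
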